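# Bad-Policy Density Composes: A Triangle Inequality for Reinforcement Learning Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard tasks are usually attacked by splitting them into easier ones. But the pieces may demand opposite actions in the same state. Can a task be harder than the sum of its parts? We answer this question for the bad-policy density, taking hardness to be minus the logarithm of the fraction of good policies. In every MDP, this hardness obeys the triangle inequality over subgoals, with no error term. It is also subadditive over subtasks that overlap and depend on one another cyclically. We then bound how far temporal abstraction can lower it. Under optimal switching, $m$ options with random internal policies and one initiation state each raise a good-policy density $\rho$ to at most $\rho\sum_{j<m}\ln^j(1/\rho)/j!$. In deterministic goal tasks, the same bound holds for any $m$ such options run in sequence from unrestricted initiation states, and it is best possible for every $m$.

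## 1 Introduction

Much of reinforcement learning (RL) rests on decomposition. An agent that can reach a door, and can get from the door to a key, should not find the key much harder to reach than the two legs together. One would like a measure of hardness for Markov Decision Processes (MDPs) to agree.

For the bad-policy density (BPD) of Abel et al. (2021), it is unclear that it does. The BPD is the fraction of deterministic stationary policies whose start-state value is at most a threshold. A stationary policy does not know which leg it is on, so the policies that are good for the first leg may all be bad for the second. With stochastic transitions, both legs may depend on every state.

In this paper, we prove that the measure composes anyway. The reason is that the value function of a random policy has the same law as a *monotone* function of independent variables, and in these variables the conflict between subtasks disappears. Abel et al. also ask which kinds of structure most reduce the BPD. Our composition theorem shows that a small hierarchy of untrained options reduces it very little.

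**Previous Work on Composition and Random Policies.** Conserva & Rauber (2022) survey hardness measures for MDPs. Triangle inequalities are known for optimal goal-reaching values (Kaelbling, 1993; Myers et al., 2024) and for a single fixed Markov chain (see Zerner, 1998). These do not count policies. Li et al. (2024) bound the benefit of deterministic skills in deterministic sparse-reward tasks, under different measures of difficulty.

Our change of variables has two close predecessors. First, policies are in bijection with the vectors that count the improving actions at each state. For two actions this is the outmap bijection of Szabó & Welzl (2001), and Kalyanakrishnan et al. (2016) prove it for any number of actions. Part (ii) of Theorem 1 below is essentially that result. Such cube orientations were linked to stochastic games by Gärtner & Rüst (2005), and games with randomly owned states are studied by Bahmani et al. (2026).

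Second, Kempe et al. (2003) prove that reachability through one random edge per vertex has the same law as a monotone threshold process. Together with the inequality of Harris (1960), this implies our triangle inequality in the special case of deterministic transitions and threshold zero.

We extend both correspondences to arbitrary independent, nonlinear Bellman backups. To our knowledge, the resulting inequalities for stochastic transitions, general rewards, and options are new.

## 2 Hardness of Tasks and Subtasks

Let $M=\langle \mathcal S,\mathcal A,R,T,\gamma\rangle$ be a finite MDP with $0<\gamma<1$ and start state $s_0$. For $v\in\mathbb R^{\mathcal S}$, write
$$Q_v(s,a)=R(s,a)+\gamma\sum_{s'}T(s'\mid s,a)\,v(s').$$
Let $\pi$ be a uniformly random deterministic stationary policy.

**Definition 1.** The **good-policy density** and the **hardness** at threshold $\tau$ are
$$\mathrm{GPD}_\tau=\Pr[V^\pi(s_0)>\tau]=1-\mathrm{BPD}_\tau,\qquad H_\tau=-\ln \mathrm{GPD}_\tau .$$
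The **goal value** is $V^\pi(s\to t)=\mathbb E[\gamma^{\sigma}]$, where $\sigma\in\{0,1,\dots,\infty\}$ is the first time that $\pi$, started at $s$, is at $t$. We set $\mathrm{GPD}_a(s\to t)=\Pr[V^\pi(s\to t)>a]$ and $H_a(s\to t)=-\ln \mathrm{GPD}_a(s\to t)$.

Thus $e^{H_\tau}$ is the expected number of independent draws needed to find a good policy.

For general rewards, we specify subtasks by payoffs at exit states, as in Hauskrecht et al. (1998). Given $D\subseteq\mathcal S$ and $x\in\mathbb R^D$, let $v\vee x$ equal $\max(v,x)$ on $D$ and $v$ elsewhere.

**Definition 2.** The **subtask value** $Y^\pi_x$ is the unique solution of
$$y(s)=Q_{y\vee x}(s,\pi(s)),\qquad s\in\mathcal S .$$

This is the value of following $\pi$ for at least one step, with the right to stop at any later state $s'\in D$ and collect $x(s')$.

To see the difficulty, suppose that all actions at $s$ and at $w$ lead to a junction. The junction has two actions, leading to $w$ and to an absorbing state $t$. Half of the policies get from $s$ to $w$, and half get from $w$ to $t$. None does both. So we cannot prove a triangle inequality by intersecting sets of good policies.

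**Scope and Weaknesses.** A *product prior* draws the $\pi(s)$ independently across states, each from an arbitrary law on distributions over $\mathcal A$. In that case $Q_v(s,\pi(s))$ denotes the corresponding average. Theorems 2–4 hold for every product prior, so they cover stochastic policies. They do not extend to priors that tie states together (Proposition 1). Also, our results on options draw the internal policies from the prior. They measure what the architecture contributes, since a pretrained option could simply contain the solution.

## 3 Analysis: How Hardness Composes

We establish three properties: 1) random policies can be traded for random ranks, in which value is monotone; 2) hardness is subadditive; 3) a few options cannot lower it much. The proofs are in the appendix.

### 3.1 Random Policies Are Random Ranks

Instead of telling each state which action to take, tell it how well to choose. For $k\in\{1,\dots,|\mathcal A|\}^{\mathcal S}$, let $W_k$ be the unique solution of
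$$W(s)=\text{the }k_s\text{-th smallest of the numbers }Q_W(s,a),\ a\in\mathcal A .$$
A random vector is *associated* if any two bounded nondecreasing functions of it have nonnegative covariance.

**Theorem 1.** *In every finite MDP:*

*(i) $W_k$ is nondecreasing in $k$.*

*(ii) The lists of vectors $(V^\pi)_\pi$ and $(W_k)_k$ agree up to order.*

*(iii) Under every product prior, the random vector $(V^\pi(s))_{s\in\mathcal S}$ is associated.*

With two actions, $W_k$ is the value of a turn-based zero-sum game (Shapley, 1953). Hence $\mathrm{BPD}_\tau$ is exactly the probability that an adversary, given each state by a fair coin toss, can hold an optimal agent to value at most $\tau$.

### 3.2 Hardness Is Subadditive

A high rank helps in every task at once, although it selects different actions in different tasks. This gives our main result.

**Theorem 2.** *For all states $s,w,t$ and all $a,b\ge0$,*
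$$H_{ab}(s\to t)\le H_a(s\to w)+H_b(w\to t).\tag{1}$$
*Averaging over $\pi$, we also have*
$$\mathbb E\,V^\pi(s\to t)\ \ge\ \mathbb E\,V^\pi(s\to w)\cdot\mathbb E\,V^\pi(w\to t).\tag{2}$$
*Both inequalities remain true when $\mathcal S$ is countable.*

Since $\mathbb E\,V^\pi(s\to t)=\int_0^1\mathrm{GPD}_a(s\to t)\,da$, inequality (2) covers the cumulative density that Abel et al. propose.

It also applies to any random walk in an independent random environment on $\mathbb Z^d$ with finitely many allowed steps. Letting $\gamma\uparrow1$ shows that hitting probabilities *averaged over the environment* are supermultiplicative, although the averaged walk is not Markov. No ellipticity assumption is needed.

**Corollary 1.** *Let $\mathcal S=\mathbb Z^d$ with translation-invariant transitions and the uniform prior. Fix $v\in\mathbb Z^d$ and $a\geq 0$ with $H_a(0\to v)<\infty$. Then hardness per unit distance converges:*
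$$\lim_{N\to\infty}\frac{H_{a^N}(0\to Nv)}{N}=\inf_{N\ge1}\frac{H_{a^N}(0\to Nv)}{N}.$$

For general rewards, choose a target value $x(s)$ at each state of a set $D$. Subtask $i$ is to meet the targets on a subset $D_i$, with every target available as an exit payoff.

**Theorem 3.** *For every $D=D_1\cup\dots\cup D_m\subseteq\mathcal S$ and every $x\in\mathbb R^D$,*
$$\Pr[V^\pi\ge x\text{ on }D]\ \ge\ \prod_{i=1}^m\Pr[Y^\pi_x\ge x\text{ on }D_i].$$

The subtasks may visit the same states, and each may rely on the targets of all the others. If $s_0\in D$ and $x(s_0)>\tau$, then $H_\tau$ is at most the sum of their hardnesses.

Independence across states is exactly what composition requires.

**Proposition 1.** *Consider any prior over deterministic policies on states $1,\dots,n$. If (1) holds under this prior in every MDP made of these states and two absorbing states, then it is a product prior.*

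### 3.3 Limits on What Options Can Do

We now give the agent $m$ options (Sutton et al., 1999). Fix initiation sets $I_1,\dots,I_m$ whose union $D$ contains $s_0$. Then draw policies $\pi_1,\dots,\pi_m$ independently from the prior. The agent follows one policy at a time, and may start or switch to $\pi_i$ whenever it is in $I_i$.

We let the agent see the MDP and all $m$ policies, and switch optimally. This dominates every choice of termination rules and every policy over these options. Let $\mathrm{GPD}^{\rm opt}_\tau$ be the probability that its value at $s_0$ exceeds $\tau$. Define
$$\varphi_m(\rho)=\rho\sum_{j=0}^{m-1}\frac{\ln^j(1/\rho)}{j!},\qquad\varphi_m(0)=0 .$$

**Theorem 4.** *In every finite MDP:*

*(i) If each initiation set is a single state, then $\mathrm{GPD}^{\rm opt}_\tau\le\varphi_m(\mathrm{GPD}_\tau)$.*

*(ii) For arbitrary initiation sets and every $\varepsilon>0$, with $\Delta=(\max R-\min R)/(1-\gamma)$,*
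$$\mathrm{GPD}^{\rm opt}_\tau\le\left(m+\frac{m\Delta}{(1-\gamma)\varepsilon}\right)^{|D|}\mathrm{GPD}_{\tau-\varepsilon}.$$

Part (i) includes options shaped like the point options of Jinnai et al. (2019). It does not depend on $|\mathcal S|$, $|\mathcal A|$, $\gamma$, or the scale of the rewards. For $H=H_\tau<\infty$ and $m\ge2$, it implies that hardness drops by at most
$$(m-1)\left(1+\ln\Big(1+\frac H{m-1}\Big)\right).\tag{3}$$
In particular, halving the hardness takes more than $H/7$ such options, wherever they are placed.

In deterministic goal tasks, the restriction on initiation can be removed if the options run in sequence. Fix arbitrary termination sets $B_1,\dots,B_{m-1}$. The agent follows $\pi_i$ for at least one step, until it is in $B_i$, and then moves on to $\pi_{i+1}$. The last policy runs forever. Let $\mathrm{GPD}^{\rm seq}_a(s\to t)$ be the probability that its goal value exceeds $a$.

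**Theorem 5.** *With deterministic transitions and a product prior on deterministic policies, for all $a\ge0$,*
$$\mathrm{GPD}^{\rm seq}_a(s\to t)\le\varphi_m\big(\mathrm{GPD}_a(s\to t)\big).$$

The next result shows how tight these bounds are.

**Proposition 2.** *Under the uniform prior:*

*(i) For every $H>0$, Theorem 4(i) with $m=2$, and Theorem 5 with any $m$, are attained in the limit by MDPs whose hardness tends to $H$.*

*(ii) The drop in hardness can approach $|D|\ln m$ in Theorem 4(ii). For even $m$, it can be at least $\frac m2\ln2-o(1)$ in Theorem 4(i).*

*(iii) Theorem 5 fails for stochastic transitions: two options in sequence can raise a density of at most $e^{-n/18}$ to $1-o(1)$, using $O(n)$ states.*

## 4 Discussion

We close with an illustration of the ranks and with the questions that remain.

**A Small Example.** At state 1, the agent either quits with reward $0$ or moves to state 2. At state 2, it ends the episode with reward $+1$ or $-1$.

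| Policy | Values at states 1, 2 | States that choose their better action |
|---|---|---|
| move, $+1$ | $(\gamma,\,1)$ | $\{1,2\}$ |
| quit, $+1$ | $(0,\,1)$ | $\{2\}$ |
| quit, $-1$ | $(0,\,-1)$ | $\{1\}$ |
| move, $-1$ | $(-\gamma,\,-1)$ | $\emptyset$ |

Whether moving is a good idea depends on the choice at state 2, so no ordering of the actions makes value monotone. In the last column, however, every subset appears exactly once, and value grows with the subset.

**Future Work.** We have not determined the exact worst case in Theorem 4(i) for $m\ge3$. Our examples force a term linear in $m$ and a term logarithmic in $H$, but not their product. We also do not know whether the slack $\varepsilon$ in Theorem 4(ii) is needed. Finally, Proposition 1 rules out exact composition for priors with dependence across states, such as those induced by function approximation. Approximate versions may still hold when the dependence is weak.

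## A Proofs

We begin with two lemmas on random fixed points. All norms are sup norms.

For a finite set $J$, a *backup* is a nondecreasing, $\gamma$-Lipschitz function $f:\mathbb R^J\to\mathbb R$. Constants are backups. A system $F=(f_j)_{j\in J}$ of backups is a contraction, so it has a unique fixed point $\operatorname{fix}F$. Iterating $F$ gives the *comparison principle*:
$$x\le F(x)\ \Rightarrow\ x\le\operatorname{fix}F,\qquad x\ge F(x)\ \Rightarrow\ x\ge\operatorname{fix}F .$$
The fixed point of a random system is measurable, since it is a limit of iterates.

We use *Harris's inequality* in the following form: a vector of independent real random variables is associated (Harris, 1960; Esary et al., 1967). It follows that any nondecreasing vector-valued function of such a vector is associated.

**Lemma 1.** *Let $F=(f_j)$ and $G=(g_j)$ each consist of independent random backups. Suppose that $f_j(x)$ and $g_j(x)$ have the same law for every $j$ and every fixed $x$. Then the vectors $\operatorname{fix}F$ and $\operatorname{fix}G$ have the same law.*

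***Proof.*** Take $F$ and $G$ independent of each other, and exchange one backup at a time. It suffices to show that replacing $f_j$ by $g_j$ preserves the law of the fixed point when all other backups are held fixed. We reduce this to one dimension, in the spirit of the line theorem of Dadashi et al. (2019).

For $c\in\mathbb R$, let $x(c)$ be the fixed point when backup $j$ is the constant $c$. Then
$$\|x(c)-x(c')\|\le\max\{|c-c'|,\ \gamma\|x(c)-x(c')\|\},$$
so $\|x(c)-x(c')\|\le|c-c'|$.

For any backup $f$, the function $c\mapsto c-f(x(c))$ is therefore continuous and increases at rate at least $1-\gamma$. Let $\theta(f)$ be its unique zero. The system with $f$ in position $j$ has fixed point $x(\theta(f))$, and
$$\theta(f)\le c\iff f(x(c))\le c .$$
The point $x(c)$ depends on neither $f_j$ nor $g_j$. By hypothesis, then, $\theta(f_j)$ and $\theta(g_j)$ have the same distribution function. Hence $x(\theta(f_j))$ and $x(\theta(g_j))$ have the same law. ∎

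For a random backup $f$ and $u\in(0,1)$, define the nonrandom *quantile backup*
$$f^{[u]}(x)=\inf\{c:\Pr[f(x)\le c]\ge u\}.$$
Quantiles preserve pointwise order and commute with adding constants, so $f^{[u]}$ is a backup. It is nondecreasing in $u$, and
$$\Pr[f(x)\ge f^{[u]}(x)]\ge1-u.\tag{4}$$

**Lemma 2.** *Let $F=(f_j)$ consist of independent random backups, and let $\Phi(u)=\operatorname{fix}\,(f_j^{[u_j]})_j$ for $u\in(0,1)^J$. Then $\Phi$ is nondecreasing, and $\operatorname{fix}F$ has the law of $\Phi(U)$ for uniform $U$. In particular, $\operatorname{fix}F$ is associated.*

***Proof.*** If $u\le u'$, then $\Phi(u)_j\le f_j^{[u'_j]}(\Phi(u))$ for all $j$. Comparison gives $\Phi(u)\le\Phi(u')$. The backups $f_j^{[U_j]}$ are independent, and $f_j^{[U_j]}(x)$ has the law of $f_j(x)$ for each fixed $x$. Lemma 1 gives equality in law, and Harris's inequality gives association. ∎

***Proof of Theorem 1.*** Apply Lemma 2 to the independent backups $f_s(v)=Q_v(s,\pi(s))$, whose fixed point is $V^\pi$. This proves (iii).

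Under the uniform prior, $f_s^{[u_s]}(v)$ is the $\lceil u_s|\mathcal A|\rceil$-th smallest of the numbers $Q_v(s,a)$. So $\Phi(u)=W_k$ with $k_s=\lceil u_s|\mathcal A|\rceil$, which proves (i). It also shows that $V^\pi$ for uniform $\pi$ has the law of $W_k$ for uniform $k$. Both lists have $|\mathcal A|^{|\mathcal S|}$ entries, so (ii) follows. ∎

***Proof of Theorem 2.*** First let $\mathcal S$ be finite, and put
$$g_s(y)=\gamma\sum_{s'}T(s'\mid s,\pi(s))\,y(s').$$
The vector $V^\pi(\cdot\to t)$ is the fixed point of the system with the constant $1$ at $t$ and $g_s$ at every other state $s$. Let $G_u(\cdot,t)$ be the fixed point of the corresponding quantile system. We use the same $u\in(0,1)^{\mathcal S}$ for all goals $t$.

By comparison, $0\le G_u\le1$. By Lemma 2, $G_u(s,t)$ is nondecreasing in $u$, and $G_U(s,t)$ has the law of $V^\pi(s\to t)$. We claim that for every $u$,
$$G_u(s,t)\ge G_u(s,w)\,G_u(w,t).\tag{5}$$

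This is clear if $w=t$, so suppose $w\ne t$. Let $y=G_u(\cdot,t)$ and $c=y(w)$. Let $F'$ be the system with the constant $c$ at $w$ and $g_{s'}^{[u_{s'}]}$ at every other state $s'$. These quantile backups commute with multiplication by $c\ge0$, so $\operatorname{fix}F'=c\,G_u(\cdot,w)$.

Now $F'(y)$ agrees with $y$ at all states other than $t$, and $F'(y)(t)\le\gamma<1=y(t)$. Comparison gives $y\ge\operatorname{fix}F'$, which is (5).

By (5) and Harris's inequality,
$$\begin{aligned}\Pr[G_U(s,t)>ab]&\ge\Pr[G_U(s,w)>a,\ G_U(w,t)>b]\\&\ge\Pr[G_U(s,w)>a]\,\Pr[G_U(w,t)>b].\end{aligned}$$
This is (1). Taking expectations in (5) and applying Harris's inequality gives (2).

For countable $\mathcal S$, take finite sets $\mathcal S_n\uparrow\mathcal S$ containing $s,w,t$. Redirect every transition leaving $\mathcal S_n$ to a new absorbing state. For each $\pi$, the goal values of these finite MDPs increase to the original ones. Their expectations and their probabilities of strictly exceeding a threshold therefore converge. Both inequalities pass to the limit. ∎

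***Proof of Corollary 1.*** Let $h_N=H_{a^N}(0\to Nv)$. Inequality (1) and translation invariance give $h_{N+N'}\le h_N+h_{N'}$. All terms are finite because $h_1$ is. Fekete's subadditive lemma gives the result. ∎

***Proof of Theorem 3.*** The maps $y\mapsto Q_{y\vee x}(s,\pi(s))$ are backups and are independent across $s$. By Lemma 2, their fixed point $Y_x^\pi$ is associated. Each event $\{Y_x^\pi\ge x\text{ on }D_i\}$ is increasing in this vector, as is any intersection of these events. Applying association $m-1$ times gives
$$\Pr[Y^\pi_x\ge x\text{ on }D]\ge\prod_i\Pr[Y^\pi_x\ge x\text{ on }D_i].$$
On the event on the left, $Y_x^\pi\vee x=Y_x^\pi$. Then $Y_x^\pi$ solves the ordinary Bellman equation for $\pi$, so it equals $V^\pi$. ∎

***Proof of Proposition 1.*** Fix actions $a_1,\dots,a_n$. Build a lock in which $a_i$ moves state $i$ to $i+1$, state $n+1$ is absorbing, and all other actions lead to an absorbing sink. Repeated use of (1) with thresholds zero gives
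$$\Pr[\pi(i)=a_i\text{ for all }i]\ge\prod_i\Pr[\pi(i)=a_i].$$
Both sides sum to $1$ over all choices of $a_1,\dots,a_n$. So equality holds for every choice. ∎

***Proof of Theorem 4.*** By comparison, $Y^\pi_x$ is nondecreasing in $x$. Definition 2 also gives
$$\|Y^\pi_x-Y^\pi_{x'}\|\le\gamma\max\{\|Y^\pi_x-Y^\pi_{x'}\|,\ \|x-x'\|\},$$
and hence
$$\|Y^\pi_x-Y^\pi_{x'}\|\le\gamma\|x-x'\|.\tag{6}$$

Given the $m$ policies, choosing when to switch is a finite MDP on pairs of a state and a current option. Let $Y_i(s)$ be the value of acting with option $i$ at $s$ and behaving optimally afterwards. For $s\in D$, let $X(s)=\max_{i:\,s\in I_i}Y_i(s)$. The optimality equations are $Y_i(s)=Q_{Y_i\vee X}(s,\pi_i(s))$. Thus $Y_i=Y^{\pi_i}_X$, and the agent's value is $X(s_0)$.

*Part (i).* Write $I_i=\{d_i\}$. For $\xi\in\mathbb R^m$, define $z_\xi\in\mathbb R^D$ and $f_i(\xi)$ by
$$z_\xi(s)=\max_{i:\,d_i=s}\xi_i,\qquad f_i(\xi)=Y^{\pi_i}_{z_\xi}(d_i).$$
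By monotonicity and (6), the $f_i$ are backups, and they are independent. Their fixed point is $\xi^*=(Y_i(d_i))_i$, and $X=z_{\xi^*}$. We now apply Lemma 2 at the level of options, obtaining
$$\mathrm{GPD}^{\rm opt}_\tau=\Pr[z_{\Phi(U)}(s_0)>\tau].$$

Fix $u$ such that $\xi=\Phi(u)$ and $x=z_\xi$ satisfy $x(s_0)>\tau$. Since $\xi_i=f_i^{[u_i]}(\xi)$, inequality (4) gives
$$\Pr[Y^\pi_x(d_i)\ge\xi_i]\ge1-u_i .$$
For each $s\in D$, choose an index $i(s)$ with $d_{i(s)}=s$ and $\xi_{i(s)}=x(s)$. These indices are distinct. Theorem 3, with $D$ split into single states, gives
$$\mathrm{GPD}_\tau\ge\Pr[V^\pi\ge x\text{ on }D]\ge\prod_{s\in D}(1-u_{i(s)})\ge\prod_{i=1}^m(1-u_i).$$
Therefore
$$\mathrm{GPD}^{\rm opt}_\tau\le\Pr\Big[\prod_i(1-U_i)\le\mathrm{GPD}_\tau\Big].$$
The right side is zero if $\mathrm{GPD}_\tau=0$. Otherwise, it is the probability that a sum of $m$ independent unit exponentials is at least $H_\tau$. This equals $\varphi_m(\mathrm{GPD}_\tau)$.

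To obtain (3), put $r=m-1$ and $\lambda=r/(r+H)$. Then
$$\sum_{j\le r}\frac{H^j}{j!}\le\lambda^{-r}e^{\lambda H}\le(1+H/r)^re^r .$$

*Part (ii).* The entries of $X$ lie in a fixed interval of length $\Delta$. Round them down to a grid of spacing $(1-\gamma)\varepsilon$ that starts at the left endpoint. Then subtract $\gamma\varepsilon$, and call the result $x$. We have
$$X-\varepsilon<x\le X-\gamma\varepsilon .$$
Assign each $s\in D$ to an option that attains the maximum defining $X(s)$, and let $D_i$ be the states assigned to option $i$. For $s\in D_i$, inequality (6) gives
$$Y^{\pi_i}_x(s)\ge X(s)-\gamma\varepsilon\ge x(s).$$

So whenever $X(s_0)>\tau$, there are a shifted grid vector $x$ with $x(s_0)>\tau-\varepsilon$ and an assignment such that $Y_x^{\pi_i}\ge x$ on $D_i$ for all $i$. For a fixed vector and assignment, independence of the options and Theorem 3 bound the probability of this event by
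$$\prod_i\Pr[Y^\pi_x\ge x\text{ on }D_i]\le\Pr[V^\pi\ge x\text{ on }D]\le\mathrm{GPD}_{\tau-\varepsilon}.$$
There are at most $\big(1+\Delta/((1-\gamma)\varepsilon)\big)^{|D|}$ vectors and $m^{|D|}$ assignments. A union bound finishes the proof. ∎

***Proof of Theorem 5.*** The case $s=t$ is trivial, so assume $s\ne t$. Let $P(v,v')$ be the prior probability that the action at $v$ leads to $v'$. For a walk $\omega$, let $P(\omega)$ be the product of $P$ over its steps, and let $|\omega|$ be its length.

Let $\mathcal E$ be the set of simple paths $\eta$ from $s$ to $t$ with $P(\eta)>0$ and $\gamma^{|\eta|}>a$. A single deterministic policy can reach $t$ only along a simple path, so
$$\mathrm{GPD}_a(s\to t)=\sum_{\eta\in\mathcal E}P(\eta).$$

Now consider a walk $\omega$ from $s$ that ends at its first visit to $t$. The walk and the termination sets determine which option acts at each step. An option that acts twice in the same state cycles forever without terminating or reaching $t$. So if the agent can follow $\omega$, no option acts twice in one state. Its actions along $\omega$ are then independent draws, and it follows $\omega$ with probability $P(\omega)$.

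We decompose $\omega$ by loop erasure (Lawler, 1980). Put $\eta_0=s$, and let $\eta_{j+1}$ be the state just after the last visit to $\eta_j$, until $t$ is reached. Then $\eta$ is a simple path with $|\eta|\le|\omega|$. For each $j<|\eta|$ in turn, $\omega$ makes some number $n_j\ge0$ of first-return loops at $\eta_j$ that avoid $\eta_0,\dots,\eta_{j-1}$ and $t$, and then steps to $\eta_{j+1}$. Conversely, every such choice of a path and loops gives exactly one walk.

The agent acts in the same state at both ends of a loop, so each loop requires a change of option. The loops do not overlap in time. Hence every successful trajectory has $\eta\in\mathcal E$ and $\sum_jn_j<m$.

For $\eta\in\mathcal E$, let $q_j$ be the total $P$-weight of the allowed loops at $\eta_j$. We have $q_j<1$, since following $\eta$ to $t$ has positive probability. Put
$$\rho_\eta=\prod_j(1-q_j),\qquad\lambda_\eta=P(\eta)/\rho_\eta .$$
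Summing over all $n_j$ shows that $\lambda_\eta$ is the probability that the Markov chain $P$ reaches $t$ with loop erasure $\eta$. So $\sum_\eta\lambda_\eta\le1$. Summing only over $\sum_jn_j<m$ gives
$$\mathrm{GPD}^{\rm seq}_a(s\to t)\le\sum_{\eta\in\mathcal E}\lambda_\eta\Pr\Big[\sum_jN_j<m\Big],$$
where, for each $\eta$, the $N_j$ are independent with $\Pr[N_j\ge k]=q_j^k$.

Each $N_j$ stochastically dominates a Poisson variable of mean $\mu_j=-\ln(1-q_j)$. Indeed, a unit-rate Poisson process has $k$ arrivals by time $\mu_j$ only if its first $k$ gaps are each at most $\mu_j$, which has probability $q_j^k$. Therefore $\Pr[\sum_jN_j<m]\le\varphi_m(\rho_\eta)$.

Finally, $\varphi_m'(\rho)=\ln^{m-1}(1/\rho)/(m-1)!$ is nonincreasing, so $\varphi_m$ is concave. Since $\varphi_m(0)=0$ and $\sum_\eta\lambda_\eta\le1$, Jensen's inequality gives
$$\sum_\eta\lambda_\eta\varphi_m(\rho_\eta)\le\varphi_m\Big(\sum_\eta\lambda_\eta\rho_\eta\Big)=\varphi_m\big(\mathrm{GPD}_a(s\to t)\big).\qquad ∎$$

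***Proof of Proposition 2.*** Write $A=|\mathcal A|$.

*Part (i).* Let $p=1-1/A$ and $L=\lceil HA\rceil$. As $A\to\infty$, we have $p^L\to e^{-H}$ and $L(1-p)\to H$.

For Theorem 4(i), take a chain of states $1,\dots,L$. At each one, $A-1$ *open* actions pay $1$ and move left or right with equal probability. The remaining action pays $0$ and ends the episode. Stepping off the chain also ends the episode. From $s_0$, every action leads with equal probability to state $1$ or to a new state $w$. From $w$, every action leads to $L$. Actions at $s_0$ and $w$ pay $0$.

Let $\ell(\pi)$ and $r(\pi)$ count the consecutive open choices from the left and right ends. By the gambler's-ruin formula, the expected total reward is $\ell(\pi)$ from state $1$ and $r(\pi)$ from state $L$. So $V^\pi(s_0)$ increases to $(\ell(\pi)+r(\pi))/2$ as $\gamma\uparrow1$.

Set $\tau=L/2-1/4$ and take $\gamma$ close enough to $1$. Unless every choice is open, $\ell(\pi)+r(\pi)\le L-1$. Hence $\mathrm{GPD}_\tau=p^L$. With $I_1=\{s_0\}$ and $I_2=\{w\}$, switching at $w$ succeeds whenever $\ell(\pi_1)+r(\pi_2)\ge L$. This has probability
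$$p^L+\sum_{k=0}^{L-1}p^k(1-p)\,p^{L-k}=p^L\big(1+L(1-p)\big)\ \to\ e^{-H}(1+H)=\varphi_2(e^{-H}).$$

For Theorem 5, take states $1,\dots,L$, start at $1$, and let $L+1$ be the goal. At state $j$, let $A-1$ actions advance to $j+1$. The last action leads to a side state $j'$, from which all actions return to $j$. At threshold zero, the good-policy density is $p^L$.

Let every termination set consist of all side states. Each wrong action then brings in a fresh policy, until the last one is in use. The agent succeeds exactly when it makes fewer than $m$ mistakes, which has probability
$$p^L\sum_{k<m}\binom{L+k-1}{k}(1-p)^k\ \to\ \varphi_m(e^{-H}).$$

*Part (ii).* Take a lock with $K$ states. In each state, one action advances and the others end the episode. The only reward is $1$, for advancing from the last state. At every threshold in $[0,\gamma^{K-1})$, the good-policy density is $A^{-K}$.

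If $b$ options can be started at each lock state, the agent succeeds with probability at least $(1-(1-1/A)^b)^K$. As $A\to\infty$, this exceeds $A^{-K}$ by a factor tending to $b^K$. For the first claim, take $b=m$ and let every initiation set be the whole lock. For the second, take $b=2$ and use $m=2K$ single-state initiation sets.

*Part (iii).* Let $\gamma=0.99$ and $a=2/3$. From $s$, move to a uniformly random state $j\in\{1,\dots,n\}$. There, one action reaches the goal. The other leads to a side state $j'$, which returns to $j$.

A single policy has goal value $\gamma^2Z/n$, where $Z\sim\mathrm{Bin}(n,1/2)$. By Hoeffding's inequality, this exceeds $2/3$ with probability at most $e^{-n/18}$.

Now use two options, the first terminating at the side states. The goal is reached from $j$ if either policy chooses correctly there. So the goal value is at least $\gamma^4Z'/n$, where $Z'\sim\mathrm{Bin}(n,3/4)$. Since $\frac34\gamma^4>\frac23$, this exceeds $a$ with probability tending to $1$. ∎
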